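\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Removing path-dependent jumps]{Asymptotic equivalence with white noise when the jumps depend on the Brownian path}
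\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many jumps can be removed, in the sense of Le Cam, from a discretely observed Brownian motion with an $\alpha$-H\"older drift, when the times and sizes of the jumps may depend on the Brownian path. Jumps that depend only on the past have exactly the same threshold as independent compound Poisson jumps. Jumps that may also depend on the future have that same threshold if $\alpha<1$, a threshold smaller by one logarithm if $\alpha=1$, and a polynomially smaller one if $\alpha>1$. All the conditions are necessary and sufficient. For some sampling schemes, polynomially many jumps of the first kind can be removed, but a single jump of the second kind cannot.
\end{abstract}

\maketitle

\section*{Introduction}
Let $X$ be the process
\begin{equation}\label{X}
X_t=\int_0^tf(s)\,ds+\varepsilon_nW_t+J_t,\qquad t\in[0,T_n],
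\end{equation}
where:
\begin{itemize}
\item $W$ is a standard Brownian motion and the noise level $\varepsilon_n$ is known;
\item the drift $f$ is an unknown element of a H\"older class $\F$ of order $\alpha>0$;
\item $J$ is a step process, generated by an unknown mechanism, with at most $k_n$ jumps on average.
\end{itemize}
The data are the values of $X$ at the times $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T_n/n$.

Mariucci \cite{M15} studied the case of an inhomogeneous compound Poisson process $J$, independent of $W$, with intensity bounded in suitable norms. She showed that the sample is then asymptotically equivalent to the white noise model
\begin{equation}\label{wn}
dy_t=f(t)\,dt+\varepsilon_n\,dW_t,\qquad y_0=0,\quad t\in[0,T_n].
\end{equation}
Her proof removes the jumps with one of two Markov kernels, and neither needs to know the intensity or the law of the jumps. For integer jumps, each increment is reduced modulo one. For jumps with a density, large increments are replaced by fresh Gaussian variables.

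The first kernel cancels the jumps path by path, so it works however they are related to $W$. The analysis of the second rests on independence. Independence fails when a process is reset at a barrier, when the jump rate depends on the state, or when a few increments of a record are altered by someone who has seen all of it. This leads to two questions:
\begin{enumerate}
\item How many jumps of arbitrary sizes can be removed if they depend on the past of the path?
\item Does the answer change if they may also depend on its future?
\end{enumerate}
We call a class of jump mechanisms \emph{removable} if a single Markov kernel maps the sample to \eqref{wn} with an error in total variation that tends to zero, uniformly in the drift and in the mechanism. Every procedure for \eqref{wn} can then be run on the sample with the same asymptotic risk, for all uniformly bounded losses.

Nonparametric equivalence theory began with \cite{BL,N96}. The results closest to our setting, \cite{M15} and the work of Cai and Zhou \cite{CZ} on regression with unknown i.i.d.\ errors, concern independent perturbations. Thresholding methods \cite{Man,GLM} do handle state-dependent jumps, but they give guarantees for particular estimators and not for the whole experiment. In robust statistics, data-dependent contamination is known to be strictly worse than oblivious contamination for Gaussian mean testing \cite{CHLLN}. For i.i.d.\ samples on a finite domain, the two are equivalent after a polynomial increase in the sample size \cite{BV}. In our problem no increase is allowed, and all the information must be kept. We know of no earlier answer to (1) or (2).

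Here is our result in the calibration that corresponds to regression with $n$ observations. The general statements, which include $T_n\to\infty$, are in Section \ref{sec:main}.

\begin{theorem}\label{teo}
Let $T_n=1$, $\varepsilon_n=n^{-1/2}$, $\alpha>1/2$ and $k_n\ge1$.
\begin{enumerate}
\item Jumps that do not anticipate $W$ are removable if and only if
$k_n=o\big(n^{\frac{2\alpha-1}{4\alpha}}\big)$. The condition is the same for independent compound Poisson jumps.
\item Jumps with arbitrary dependence on $W$ are removable if and only if
\[
k_n=\begin{cases}
o\big(n^{\frac{2\alpha-1}{4\alpha}}\big)&\text{if }\alpha<1,\\[2pt]
o\big(n^{1/4}/\log n\big)&\text{if }\alpha=1,\\[2pt]
o\big(n^{\frac{4\alpha-1}{8\alpha+4}}/\sqrt{\log n}\big)&\text{if }\alpha>1.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Sections \ref{sec:jumps} to \ref{sec:par} set up the problem, and Sections \ref{sec:main} and \ref{sec:disc} state and discuss the results. The proofs start with a reduction to Gaussian vectors (Section \ref{sec:red}). We then construct two kernels (Sections \ref{sec:layer} and \ref{sec:lin}). For the converse, we show that any successful kernel leaves certain linear functionals of its input almost unchanged (Section \ref{sec:rig}), and we distort these functionals with few jumps (Section \ref{sec:attack}). Two approximation lemmas are proved in the Appendix.

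\section{Assumptions and main results}
We usually omit the index $n$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, on $f$ or on the jump mechanism. Inequalities are meant for large $n$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the $\ell^1$ norm.

\subsection{Jump mechanisms}\label{sec:jumps}
\begin{defn}
A \emph{mechanism} is the joint law $\pi$ of a standard Brownian motion $W$ and a right-continuous step process $J$ on $[0,T]$ with $J_0=0$. For an integer $k\ge1$:
\begin{itemize}
\item $\J_k^{\rm all}$ consists of the mechanisms whose expected number of jumps is at most $k$;
\item $\J_k^{\rm sure}$ consists of those with at most $k$ jumps almost surely;
\item $\J_k^{\rm ad}$ consists of the \emph{adapted} members of $\J_k^{\rm all}$, for which $(W_s-W_t)_{s\ge t}$ is independent of $(W_s,J_s)_{s\le t}$ for every $t$;
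\item $\J_k^{\rm cp}$ consists of the members of $\J_k^{\rm all}$ for which $J$ is independent of $W$ and is compound Poisson, with a deterministic intensity function and i.i.d.\ jump sizes.
\end{itemize}
\end{defn}
Thus $\J_k^{\rm cp}\subset\J_k^{\rm ad}\subset\J_k^{\rm all}$, and all four classes contain $J\equiv0$. The sizes of the jumps are unrestricted. We take suprema over pairs $(f,\pi)$, so jumps that are triggered by $X$ itself are covered.

\subsection{Le Cam deficiency}\label{sec:lecam}
Let $Q_n^{f,\pi}$ be the law of $(X_{t_i})_{i=0}^n$ and let $P_n^f$ be the law of \eqref{wn}. For a class $\J$ of mechanisms put
\[
\delta_n(\J)=\inf_K\ \sup_{f\in\F,\ \pi\in\J}\big\|KQ_n^{f,\pi}-P_n^f\big\|_{TV},
\]
where $K$ runs over Markov kernels. This is the deficiency \cite{LC} of the sample with respect to white noise, for the parameter $(f,\pi)$. The class is removable when $\delta_n(\J)\to0$.

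We write $\tv(U,U')$ for the total variation distance between the laws of $U$ and $U'$. We use Pinsker's inequality in the form $\|P-Q\|_{TV}^2\le\KL(P,Q)$. Applied conditionally, together with the Cameron--Martin formula, it gives the following fact.

\begin{fact}\label{shift}
Let $\zeta$ be a finite or infinite sequence of independent $\No(0,1)$ variables, independent of $(U,y)$, where $y$ is a random square-summable sequence. Then $\tv\big((U,\zeta+y),(U,\zeta)\big)\le\E\|y\|$.
\end{fact}

\subsection{The parameter space}\label{sec:par}
Fix $\alpha>0$ and $M>0$, and let $m=\lceil\alpha\rceil$. The class $\F$ consists of the functions on $\R$ such that
\[
\max_{0\le r<m}\|f^{(r)}\|_\infty\le M,\qquad |f^{(m-1)}(s)-f^{(m-1)}(t)|\le M|s-t|^{\alpha-m+1}.
\]
We assume throughout:
\begin{enumerate}
\item[(S1)] $T\ge1$, $\varepsilon\le1$ and $T/\varepsilon^2\to\infty$;
\item[(S2)] $\Delta=O(\varepsilon^2)$ and $T\Delta^4/\varepsilon^2\to0$.
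\end{enumerate}
In particular $\Delta\to0$. For fixed $T$, these conditions say that $\varepsilon\to0$ no faster than $n^{-1/2}$. For $\varepsilon=1$, they say that $T\to\infty$ and $T\Delta^4\to0$. Define
\[
N=\frac{T^{2\alpha+1}}{\varepsilon^2},\qquad d=N^{\frac1{2\alpha+1}},\qquad D=N^{\frac1{2\alpha}},\qquad
D^*=\begin{cases}D&\text{if }\alpha<1,\\ D\log^2N&\text{if }\alpha=1,\\ d^{3/2}\log N&\text{if }\alpha>1.\end{cases}
\]
These quantities tend to infinity, and $d\le D\le D^*$. Informally, $d$ coefficients of $f$ rise above the noise individually, while $D$ coefficients are needed to describe $f$ up to an $L_2$ error of order $\varepsilon$. Note that $d^{3/2}=D$ exactly when $\alpha=1$.

\subsection{Main results and examples}\label{sec:main}
Let $k=k_n\ge1$ be any sequence of integers.

\begin{theorem}\label{teo1}
Under (S1) and (S2),
\[
\delta_n(\J_k^{\rm ad})\to0\iff\delta_n(\J_k^{\rm cp})\to0\iff\frac{k^2D}{n}\to0 .
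\]
\end{theorem}

\begin{theorem}\label{teo2}
Under (S1) and (S2),
\[
\delta_n(\J_k^{\rm all})\to0\iff\delta_n(\J_k^{\rm sure})\to0\iff\frac{k^2D^*}{n}\to0 .
\]
\end{theorem}

Theorem \ref{teo} is the case $T=1$, $N=n$.

\begin{ex}[A bounded expected number of jumps]
For bounded $k$, the condition in Theorem \ref{teo1} reads $T\Delta^{2\alpha}/\varepsilon^2\to0$, and this is needed even when there are no jumps. In our setting, therefore, the conclusion of \cite{M15} holds with adaptedness in place of independence. It requires no assumption on the jump sizes and no $L_2$ bound on the intensity.
\end{ex}

\begin{ex}[One jump can be too many]
Let $\alpha=2$, $\varepsilon=1$, $T\to\infty$ and $\Delta=T^{-1/2}$. Then $D/n=T^{-1/4}$ and $D^*/n=5\log T$. Hence $o(T^{1/8})$ adapted jumps are removable. Yet no kernel removes one jump that may be chosen after the whole path has been seen.
\end{ex}

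\subsection{Discussion}\label{sec:disc}
\begin{remark}
Suppose that $J$ is produced from the path $y$ in \eqref{wn} by a possibly random rule that does not involve $f$. Independent jumps and resets at a barrier are of this type. The sample is then a randomization of \eqref{wn}, so the reverse deficiency vanishes. If the resulting mechanisms lie in $\J$, the two-sided Le Cam distance is thus at most $\delta_n(\J)$. Our negative results concern kernels that serve a whole class. They make no claim about a kernel tailored to one known mechanism.
\end{remark}

\begin{remark}
The following picture guides the proofs. A kernel can hide a jump under added noise. At a frequency $l$ between $d$ and $D$, it can only afford noise of variance $o((l/D)^\alpha)$, in units where the Brownian noise has variance one. A jump comparable to one Brownian increment has energy about $1/n$ at each frequency. Its visibility is therefore governed by $n^{-1}\sum_{d\le l\le D}(D/l)^\alpha$, which changes regime at $\alpha=1$. For an adapted jump, the low frequencies can instead be absorbed into the Brownian motion that follows it.
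\end{remark}

\begin{remark}
Several ingredients have precedents. Clipping the data and adding Gaussian noise to obtain a stable output is standard in differential privacy \cite{DR}. The fact that a $d$-dimensional Gaussian experiment tolerates a relative change of variance $o(d^{-1/2})$, and no more, is central to sample amplification \cite{AGHSV}. Bayes risks under product priors are used to bound deficiencies from below in \cite{AGHSV,RSH}. The Fourier argument for Lemma \ref{red} is of the kind used in \cite{Ro,Re}.
\end{remark}

\begin{remark}
The paper \cite{M15} also allows irregular grids and a known time-varying volatility, which we do not treat. The first half of (S2) says that the drift does not dominate the noise within one sampling interval. It lets us clip increments without a preliminary estimator.
\end{remark}

\section{Proofs}
\subsection{Reduction to Gaussian vectors}\label{sec:red}
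Divide the increments of the three terms of \eqref{X} by $\varepsilon\sqrt\Delta$, and call the resulting vectors $\theta=\theta(f)$, $\xi$ and $u$. We observe $Z+u$, where $Z=\theta+\xi$ has law $\p_\theta=\No(\theta,\mathrm{Id}_n)$. The number of non-zero coordinates of $u$ is at most the number of jumps. Put
\[
\Theta=\{\theta(f):f\in\F\},\qquad \gamma=\Delta^{\alpha+1/2}/\varepsilon=(d/n)^{\alpha+1/2},
\]
so that $n\gamma^2=(D/n)^{2\alpha}=T\Delta^{2\alpha}/\varepsilon^2$. By (S1) and (S2), every $\theta\in\Theta$ satisfies
\begin{equation}\label{bound}
|\theta_i|\le M\sqrt\Delta/\varepsilon\le C\min(1,\gamma n^\alpha).
\end{equation}
In what follows, all polynomials have degree less than $m$. By Taylor's formula, for each interval $I$ of $q$ indices there is a polynomial $P$ with
\begin{equation}\label{taylor}
\max_{i\in I}|\theta_i-P(i)|\le C\gamma q^\alpha.
\end{equation}
If $q\ge m$, then every polynomial $P$ satisfies
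\begin{equation}\label{poly}
P(i)^2\le\frac Cq\sum_{l\in I}P(l)^2\qquad\text{for $i$ in $I$ or adjacent to $I$}.
\end{equation}
Indeed, the quadratic forms $q^{-1}\sum_{l=1}^qP(l/q)^2$ are positive definite and converge to $\int_0^1P^2$, so they all dominate $c\sup_{[0,2]}P^2$.

Define $\delta'_n(\J)$ in the same way as $\delta_n(\J)$, with the target $P_n^f$ replaced by $\p_{\theta(f)}$. Taking increments of \eqref{wn} shows that $\delta_n'\le\delta_n$. The next lemma is proved in the Appendix.

\begin{lemma}\label{red}
Let $\J$ contain $J\equiv0$. Then $\delta_n(\J)\to0$ if and only if $\delta_n'(\J)\to0$ and $D/n\to0$.
\end{lemma}

In Sections \ref{sec:layer} and \ref{sec:lin} we may, and do, assume that there are at most $k$ jumps almost surely. To see this, choose $k'$ with $k'/k\to\infty$ so slowly that the relevant growth condition still holds, and stop $J$ at its $k'$-th jump. This preserves adaptedness and changes $J$ with probability at most $k/k'$.

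\subsection{A kernel that spreads jumps forward in time}\label{sec:layer}
Assume that $k^2D/n\to0$. Choose an integer $b$ such that
\[
k^2/b\to0,\qquad \eta:=(bD/n)^\alpha=\sqrt n\,\gamma b^\alpha\to0,
\]
and put $b_j=2^jb$ for $j\ge0$. We cut each increment into layers of height one, and spread its $j$-th layer over the next $b_j$ indices.

If $b_j\le n$, let
\[
I_{j,i}=\begin{cases}\{i+1,\dots,i+b_j\}&\text{if }i\le n-b_j,\\ \{n-b_j+1,\dots,n\}&\text{if }i>n-b_j.\end{cases}
\]
Let $h_{j,i}\in\R^n$ be the vector that vanishes outside $I_{j,i}$, is polynomial on $I_{j,i}$, and satisfies $\ip{h_{j,i}}{P}=P(i)$ for all polynomials $P$. By \eqref{poly}, its norm is at most $Cb_j^{-1/2}$ and its entries are bounded by $C/b_j$. Let $H_j$ be the matrix with columns $h_{j,i}$. If $b_j>n$, let $H_j=0$. Put $G_j=\mathrm{Id}-H_j$.

Each row and each column of $H_j$ has at most $2b_j$ non-zero entries, so $\|G_j\|_{\rm op}\le C$. Since $(G_j^*\theta)_i=\theta_i-\ip{h_{j,i}}{\theta}$, the bounds \eqref{bound} and \eqref{taylor} give, for every $j\ge0$,
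\begin{equation}\label{G}
|(G_j^*\theta)_i|\le C\min(1,\gamma b_j^\alpha),\qquad\|G_j^*\theta\|\le C\eta\,2^{j\alpha}.
\end{equation}
The layers are $\psi_j(z)=\sgn(z)\min\{(|z|-j)_+,1\}$, so that $\sum_{j\ge0}\psi_j(z)=z$. We apply them to vectors coordinatewise and define
\[
F(z)=\sum_{j\ge0}H_j\psi_j(z)=z-\sum_{j\ge0}G_j\psi_j(z).
\]
Fix $\beta>\alpha$, with $\beta<1$ if $\alpha<1$, and let $c_j=2^{-j\beta/2}$. Let $\zeta=(\zeta_j)_{j\ge0}$ be standard Gaussian vectors in $\R^n$, independent of each other and of $(W,J)$. Set
\[
B\zeta=\sum_{j\ge0}c_jG_j\zeta_j,\qquad V=F(Z)+B\zeta .
\]
Although $F$ is not linear, small predictable shifts of $V$ cannot be detected.

\begin{lemma}\label{pred}
Let $(\mathcal G_i)_{i=0}^n$ be a filtration, independent of $\zeta$, such that $\xi_i$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. If each $w_i$ is $\mathcal G_{i-1}$-measurable, then for all $\theta\in\Theta$
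\[
\tv(V+w,V)\le C\big(\E\|w\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\E\|w\|^2\le1$. Replacing $w_i$ by $w_i\I_{|w_i|\le1}$ costs at most $\E\|w\|^2$, so we may also assume $|w_i|\le1$.

Under the measure with density $\exp(-\ip w\xi-\|w\|^2/2)$, the vector $\xi+w$ is standard Gaussian. The divergence of the original measure from this one is $\E\|w\|^2/2$. Hence
\[
\tv\big(F(Z+w)+B\zeta,V\big)\le\tv(Z+w,Z)\le(\E\|w\|^2)^{1/2}.
\]
Next, $F(Z)+w=F(Z+w)+By$, where $y_j=c_j^{-1}(\psi_j(Z+w)-\psi_j(Z))$. We have $|\psi_j(Z_i+w_i)-\psi_j(Z_i)|\le|w_i|\,\I_{|Z_i|>j-1}$, and $w_i$ is independent of $Z_i$. Since $\theta_i$ is bounded,
\[
\E\|y\|^2\le\sum_i\E w_i^2\sum_j2^{j\beta}\,\p(|Z_i|>j-1)\le C\,\E\|w\|^2.
\]
Fact \ref{shift} allows us to drop $By$, and the lemma follows.
\end{proof}

We now show that $V$ keeps essentially all the information in $Z$. Let $K_0$ be the conditional law of $Z$ given $V$ when $\theta=0$.

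\begin{lemma}\label{suff}
For all $\theta\in\Theta$, $\|K_0\Law_\theta(V)-\p_\theta\|_{TV}\le C\eta$.
\end{lemma}

\begin{proof}
We compare with a model in which the added noise also carries signal. Let $\mu_0$ be the law of $(Z,\zeta)$ when $\theta=0$. Let $\mu_1$ be its translate by $(\theta,B^*\theta)$, where $B^*\theta=(c_jG_j^*\theta)_{j\ge0}$. Then $d\mu_1/d\mu_0$ is proportional to
\[
\exp\ip{\theta}{Z+B\zeta}=\exp\Big(\ip\theta V+\sum_iR_i\Big),\qquad R_i=\sum_j(G_j^*\theta)_i\,\psi_j(Z_i).
\]
By \eqref{G}, both $|R_i|\le C|Z_i|$ and $|R_i|\le C\gamma b^\alpha2^{\alpha|Z_i|}$. Let $\mu_2$ be the probability measure proportional to $e^{-\sum_iR_i}\mu_1$. The $R_i$ are independent under $\mu_1$. Taking expectations under $\mu_1$ and using $\log x\le x-1$, we obtain
\[
\KL(\mu_1,\mu_2)=\sum_i\big(\E R_i+\log\E e^{-R_i}\big)\le\sum_i\E\big[R_i^2e^{|R_i|}\big]\le Cn\gamma^2b^{2\alpha}=C\eta^2.
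\]
The density $d\mu_2/d\mu_0$ is a function of $V$. Therefore $K_0$ is also the conditional law of $Z$ given $V$ under $\mu_2$. Since $Z$ has law $\p_\theta$ under $\mu_1$, it follows that
\[
\|K_0\Law_{\mu_1}(V)-\p_\theta\|_{TV}\le2\|\mu_1-\mu_2\|_{TV}\le C\eta .
\]
Finally, $\Law_{\mu_1}(V)=\Law_\theta(V+w)$ for the deterministic vector $w=\sum_jc_j^2G_jG_j^*\theta$. By \eqref{G}, $\|w\|\le C\eta\sum_j2^{j(\alpha-\beta)}\le C\eta$. Lemma \ref{pred} completes the proof.
\end{proof}

\begin{prop}\label{up1}
If $k^2D/n\to0$, then $\delta_n'(\J_k^{\rm ad})\to0$. If in addition $\alpha<1$, then $\delta_n'(\J_k^{\rm all})\to0$.
\end{prop}

\begin{proof}
By Lemma \ref{suff}, it suffices to produce from $Z+u$ a vector whose law is uniformly close to that of $V$. We have
\[
F(Z+u)-F(Z)=\sum_jH_jx_j,\qquad x_j=\psi_j(Z+u)-\psi_j(Z),\qquad\|x_j\|_1\le2k.
\]

\emph{Adapted jumps.} Put $s=(k^2/b)^{1/4}$, which tends to zero. For $b_j\le n$, let $E_j$ be the $m$-dimensional space of vectors that are polynomial on the last $b_j$ indices and vanish elsewhere. Let $\Xi_j$ be a standard Gaussian vector in $E_j$, independent of everything else, and put $\Xi=\sum_js2^{-j/4}\Xi_j$. We use the vector
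\[
F(Z+u)+B\zeta+\Xi=V+\sum_j(v_j'+v_j'')+\Xi ,
\]
where $v_j'$ and $v_j''$ are the contributions to $H_jx_j$ of the columns $i\le n-b_j$ and $i>n-b_j$. Both have norm at most $Ckb_j^{-1/2}=Cs^22^{-j/2}$.

Since $v_j''\in E_j$, adding it amounts to shifting $\Xi_j$ by a vector of norm at most $Cs2^{-j/4}$. By Fact \ref{shift}, we can drop all the $v_j''$ at a cost of $Cs$. What remains is $V+w$, with $w=\sum_jv_j'+\Xi$ and $\E\|w\|^2\le Cs^2$.

Let $\mathcal G_i$ be generated by $\Xi$ and $(W_t,J_t)_{t\le t_i}$. The $i$-th coordinate of $x_j$ is $\mathcal G_i$-measurable, and it affects $v_j'$ only at indices larger than $i$. So Lemma \ref{pred} applies, and $\tv(V+w,V)\le Cs$.

\emph{Arbitrary jumps, $\alpha<1$.} We use $F(Z+u)+B\zeta$. Here $m=1$, so each column of $H_l$ is either zero or a uniform probability vector on $b_l$ indices. Thus $\|H_lx\|_1\le\|x\|_1$ and $\|H_lx\|\le b_l^{-1/2}\|x\|_1$. For $l>j$, put $y_{j,l}=H_{l-1}\cdots H_jx_j$. This vector has norm at most $2kb_{l-1}^{-1/2}$ and vanishes for large $l$. By telescoping, $H_jx_j=\sum_{l>j}G_ly_{j,l}$. Hence $\sum_jH_jx_j=By$, where $y_l=c_l^{-1}\sum_{j<l}y_{j,l}$. Because $\beta<1$,
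\[
\|y\|^2\le\frac{Ck^2}{b}\sum_{l\ge1}l^22^{-(1-\beta)l}\longrightarrow0 .
\]
Fact \ref{shift} gives the conclusion.
\end{proof}

\subsection{A kernel for arbitrary jumps and smooth drifts}\label{sec:lin}
We need a basis with the following two properties. It is constructed in the Appendix.

\begin{lemma}\label{basis}
For $\alpha\ge1$ there is an orthonormal basis $\phi_1,\dots,\phi_n$ of $\R^n$ such that, for all $i$, all $r\ge1$ and all $\theta\in\Theta$,
\[
\sum_{l\le r}\phi_l(i)^2\le\frac{Cr}n,\qquad\sum_{l>d}l^{1+\alpha}\ip\theta{\phi_l}^2\le Cd^{2+\alpha}.
\]
\end{lemma}

\begin{prop}\label{up2}
If $\alpha\ge1$ and $k^2D^*/n\to0$, then $\delta_n'(\J_k^{\rm all})\to0$.
\end{prop}

\begin{proof}
Choose $\eta\to0$ with $\eta\ge1/N$ and $k^2D^*/(n\eta)\to0$. Define
\[
\tau_l^2=\min\Big\{1,\frac{\eta}{\sqrt d}\max(1,l/d)^{\frac{1+\alpha}2}\Big\},\qquad
a_l=\begin{cases}1&\text{if }l\le d,\\ (1-\tau_l^2)^{1/2}&\text{if }l>d.\end{cases}
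\]
With fresh independent $\No(0,1)$ variables $\zeta_l$, put
\[
\Psi(z)=\sum_l\big(a_l\ip z{\phi_l}+\tau_l\zeta_l\big)\phi_l .
\]
Let $[z]_A$ denote coordinatewise clipping to $[-A,A]$, where $A=4\sqrt{\log N}$. The kernel returns $\Psi([Z+u]_A)$.

STEP 1: \emph{The added noise is harmless.} The coordinates of $\Psi(Z)$ in the basis $(\phi_l)$ are independent. Their laws are $\No(\ip\theta{\phi_l},1+\tau_l^2)$ for $l\le d$ and $\No(a_l\ip\theta{\phi_l},1)$ for $l>d$. Since $1-a_l\le\tau_l^2$, Lemma \ref{basis} gives
\[
\tv(\Psi(Z),Z)^2\le d\tau_1^4+\sum_{l>d}\tau_l^4\ip\theta{\phi_l}^2\le C\eta^2.
\]

STEP 2: \emph{The noise hides the jumps.} Let $\|x\|_*^2=\sum_l(a_l/\tau_l)^2\ip x{\phi_l}^2$. By Fact \ref{shift},
\begin{equation}\label{two}
\tv\big(\Psi([Z+u]_A),\Psi(Z)\big)\le\E\big\|[Z+u]_A-[Z]_A\big\|_*+\E\big\|Z-[Z]_A\big\|_*.
\end{equation}
We have $a_l=0$ for $l\ge d^{3/2}/\eta$, and hence for $l\ge N^2$. Group the remaining indices dyadically and use Lemma \ref{basis}. Every coordinate vector $e_i$ then satisfies
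\[
\|e_i\|_*^2\le\frac{Cd^{3/2}}{n\eta}\sum_{0\le j\le C\log N}2^{j(1-\alpha)/2}\le\frac{CD^*}{n\eta\log N}=:\sigma^2 .
\]
So the first term on the right of \eqref{two} is at most $2Ak\sigma$, which tends to zero.

STEP 3: \emph{The noise hides the clipping.} Let $\varrho(z)=z-[z]_A$. The function $t\mapsto\E\varrho(t+\xi_1)$ vanishes at $0$ and has derivative $\p(|t+\xi_1|>A)$. Since $\theta_i$ is bounded, Gaussian tail bounds give $|\E\varrho(Z_i)|\le N^{-4}|\theta_i|$ and $\E\varrho(Z_i)^2\le N^{-4}$. By independence of the coordinates,
\[
\E\|\varrho(Z)\|_*^2=\|\E\varrho(Z)\|_*^2+\sum_i\operatorname{Var}(\varrho(Z_i))\|e_i\|_*^2\le\tau_1^{-2}N^{-8}\|\theta\|^2+n\sigma^2N^{-4}.
\]
This tends to zero, because $\tau_1^{-2}\le N^2$, $n\sigma^2\le CN^2$ and, by \eqref{bound}, $\|\theta\|^2\le CN$.
\end{proof}

\subsection{What every kernel must preserve}\label{sec:rig}
In this subsection $D/n\to0$, and $K=K_n$ is any sequence of kernels on $\R^n$ such that
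\begin{equation}\label{self}
\sup_{\theta\in\Theta}\|K\p_\theta-\p_\theta\|_{TV}\le\kappa,\qquad0<\kappa\to0 .
\end{equation}
Let $Y$ be the output of $K$ on the input $Z$. Condition \eqref{self} only says that $Y$ and $Z$ have nearly the same law. The next lemma shows that they must also be close as random vectors. All objects in it may depend on $n$.

\begin{lemma}\label{rigid}
Let $\phi_1,\dots,\phi_p$ be orthonormal vectors, and let $s_l>0$ and $w_l\in[0,1]$ satisfy $\sum_lw_l^2s_l^2\le C$. Suppose that $\theta^\omega=\sum_l\omega_ls_l\phi_l$ belongs to $\Theta$ for all $\omega\in\{-1,1\}^p$. Put $\Phi_l(z)=\tanh(s_l\ip z{\phi_l})$. If $\omega$ is uniform and $Z\sim\p_{\theta^\omega}$, then
\[
\Sigma:=\sum_lw_l\big(\Phi_l(Y)-\Phi_l(Z)\big)^2\longrightarrow0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma(z)=\sum_lw_l(\Phi_l(z)-\omega_l)^2$, and put $U=\Gamma(Z)-\E\Gamma(Z)$ and $U'=\Gamma(Y)-\E\Gamma(Z)$. By \eqref{self}, $\tv(U,U')\le\kappa$. The variables $\omega_l\ip Z{\phi_l}$ are independent with laws $\No(s_l,1)$. The $l$-th term of $\Gamma(Z)$ is a $4w_ls_l$-Lipschitz function of the $l$-th of them. Hence $\E U^2\le C$.

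Given $(Z,Y)$, the signs $\omega_l$ are independent with means $\Phi_l(Z)$. Expanding the squares therefore gives
\[
U'-U=\Sigma+R,\qquad\E[R\mid Z,Y]=0,\qquad\E[R^2\mid Z,Y]\le4\Sigma .
\]
For $t\ge1$, Chebyshev's inequality yields
\[
\p(\Sigma>t)\le\p(\Sigma>t,\ |R|>\Sigma/2)+\p(U'-U>t/2)\le\kappa+C/t .
\]
On an enlarged space, let $U''$ have the law of $U$ and satisfy $\p(U''\ne U')\le\kappa$. Put $\Omega_0=\{\Sigma\le t,\ U''=U'\}$. Since $\E(U''-U)=0$,
\begin{align*}
\E[\Sigma\,\I_{\Sigma\le t}]=\E[(U'-U)\I_{\Sigma\le t}]
&=-\E[(U''-U)\I_{\Omega_0^c}]+\E[(\Sigma+R)\I_{\Sigma\le t,\,U''\ne U'}]\\
&\le C(\kappa+1/t)^{1/2}+\kappa^{1/2}(t^2+4t)^{1/2}
\end{align*}
by the Cauchy--Schwarz inequality. With $t=\kappa^{-1/4}$, both this bound and $\p(\Sigma>t)$ tend to zero.
\end{proof}

We call a sequence of deterministic pairs $(\theta,\ell)\in\Theta\times\R^n$ \emph{preserved} if $\ip\ell{Y-Z}\to0$ in probability when $Z\sim\p_\theta$. We look for preserved functionals that give a large weight to many increments.

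\begin{lemma}\label{pres}
\begin{enumerate}[(a)]
\item There are a preserved pair $(\theta,\ell)$ and a set $S$ of indices such that $\|\ell\|=1$, $|S|\asymp n/D$, and $\ell_i\ge c\sqrt{D/n}$ for $i\in S$.
\item If $\alpha\ge1$, there are a preserved pair $(\theta,\ell)$, a set $S$ and a constant $c_0>0$ such that $|S|\ge N^{c_0}n/D$, and $\ell_i\ge c\sqrt{D^*/(n\log N)}$ for $i\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ that vanishes outside $(0,1)$, is positive on $(0,1/2)$, and satisfies $\chi(1-t)=-\chi(t)$. A \emph{block} is a set $I=\{rq+1,\dots,rq+q\}\subset\{1,\dots,n\}$, where $r$ is an integer and $q\le n/d$ is a power of two. All the lengths $q$ used below tend to infinity. Put
\[
f_I(t)=c\,(q\Delta)^\alpha\chi\big(t/(q\Delta)-r\big).
\]
We have $q\Delta\le T/d\le1$. So, for small $c$, every signed sum of the $f_I$ over disjoint blocks belongs to $\F$. Write $\theta(f_I)=s_q\phi_I$ with $s_q>0$ and $\|\phi_I\|=1$. The vector $\phi_I$ is positive on the first half of $I$, negative on the second half, and zero elsewhere. Moreover,
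\begin{equation}\label{bump}
s_q\asymp(qd/n)^{\alpha+1/2},\qquad\max_i|\phi_I(i)|\le Cq^{-1/2},\qquad\#\{i:\phi_I(i)\ge cq^{-1/2}\}\ge cq .
\end{equation}

STEP 1: \emph{Part (a), and part (b) for $\alpha>1$.} Take the $p=\lfloor n/q\rfloor$ blocks of a single length $q$, and write $s=s_q$. For (a), choose $q\asymp n/D$, so that $s\sqrt p\asymp1$. For (b), choose $q\asymp n/d$, so that $s\sqrt p\asymp\sqrt d$. In both cases $s\le C$. Lemma \ref{rigid} with $w_l=c/(s\sqrt p)$, and the concavity of $\min(1,\cdot)$, give
\[
\frac1p\sum_{l=1}^p\E\min\Big\{1,\ s\sqrt p\,\Big(\frac{\Phi_l(Y)-\Phi_l(Z)}s\Big)^2\Big\}\longrightarrow0 .
\]
Choose $l$ and $\omega$ to minimize the conditional expectation, given $\omega$, of the $l$-th term. Under $\p_{\theta^\omega}$, the variable $\ip Z{\phi_l}$ is tight, and so is $\ip Y{\phi_l}$ by \eqref{self}. The mean value theorem then shows that $(\theta^\omega,(s\sqrt p)^{1/2}\phi_l)$ is preserved. By \eqref{bump}, we obtain (a) with $\ell=\phi_l$. We obtain (b) with $\ell=d^{1/4}\phi_l$, since $D/d$ is a positive power of $N$.

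STEP 2: \emph{Many scales at once, for $\alpha=1$.} Now $N=D^2$ and $s_q^2\asymp D^2(q/n)^3$. Let $\mathcal Q$ be the set of powers of two $q$ with $D^{0.9}\le n/q\le D^{0.95}$. Let $L\asymp\log N$ be its cardinality, and let $q_-$ and $q_+$ be its extreme elements. We call the $\rho=\lfloor n/q_+\rfloor$ blocks of length $q_+$ \emph{regions}.

Assign a length $q(R)\in\mathcal Q$ to each region $R$, and cut $R$ into blocks of that length. Apply Lemma \ref{rigid} to all these blocks, with weights $w_I=n/(D|I|)\le1$. This is allowed because $\sum_Iw_I^2s_{|I|}^2\le C\sum_I|I|/n\le C$.

The likelihood ratio of the mixture of the $\p_{\theta^\omega}$ with respect to $\p_0$ has second moment $\prod_I\cosh(s_{|I|}^2)$. This tends to one, since
\[
\sum_Is_{|I|}^4\le CD^4(q_+/n)^5\le CD^{-1/2}.
\]
Hence $\Sigma\to0$ in probability under $\p_0$ as well. The convergence is uniform over assignments, because it holds along every sequence of them. From now on we work under $\p_0$.

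There are at most $2D$ blocks with lengths in $\mathcal Q$, and $s_q\le CD^{-0.35}$ for $q\in\mathcal Q$. By Gaussian tail bounds and \eqref{self}, with probability tending to one all the arguments of $\tanh$ lie in $[-1,1]$. Put
\[
r_I=\ip{\phi_I}{Y-Z},\qquad x(R,q)=\frac{Dq^2}{nq_+}\sum_{I\subset R,\ |I|=q}r_I^2,\qquad\bar x(R)=\frac1L\sum_{q\in\mathcal Q}x(R,q).
\]
On that event, $\Sigma\ge c\rho^{-1}\sum_Rx(R,q(R))$.

Now draw the $q(R)$ uniformly from $\mathcal Q$, independently of each other and of $(Z,Y)$. Then $\rho^{-1}\sum_R\min\{x(R,q(R)),L\}$ tends to zero in probability. Given $(Z,Y)$, its variance is at most $L^2/\rho\to0$, and its mean is at least $\rho^{-1}\sum_R\min\{\bar x(R),1\}$. Consequently,
\begin{equation}\label{avg}
\frac1\rho\sum_R\E\min\{\bar x(R),1\}\longrightarrow0 .
\end{equation}

STEP 3: \emph{Part (b) for $\alpha=1$.} For an index $i$ in a region, define
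\[
\ell^{(i)}=\sqrt{\frac D{nL}}\ \sum_{I\ni i,\ |I|\in\mathcal Q}\sqrt{|I|}\ \sgn(\phi_I(i))\,\phi_I .
\]
The vectors $\sgn\phi_I$ are Haar vectors. They are orthogonal, with squared norms $|I|$. Therefore
\[
\frac1{q_+}\sum_{i\in R}\ip{\ell^{(i)}}{Y-Z}^2=\bar x(R).
\]
By \eqref{avg} and concavity, the average over $i$ of $\E\min\{1,\ip{\ell^{(i)}}{Y-Z}^2\}$ tends to zero.

The $i$-th coordinate of $\ell^{(i)}$ equals $\sqrt{DL/n}\;\upsilon(i)$, where
\[
\upsilon(i)=\frac1L\sum_{I\ni i,\ |I|\in\mathcal Q}\sqrt{|I|}\,|\phi_I(i)| .
\]
By \eqref{bump}, $\upsilon$ is bounded and its average is bounded away from zero. Consider the halves of the blocks of length $q_-$. A fixed positive proportion of them must each contain at least $cq_-$ indices with $\upsilon(i)\ge c$. The vector $\ell^{(i)}$ does not change as $i$ ranges over one half. Among the halves just found, choose the one for which the above expectation is smallest. Let $\ell$ be its vector, and let $S$ be the set of its indices with $\upsilon(i)\ge c$. Then $(0,\ell)$ is preserved, $|S|\ge cD^{0.05}n/D$, and $\ell_i\ge c\sqrt{D\log N/n}$ on $S$.
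\end{proof}

\subsection{Jumps that cannot be removed}\label{sec:attack}
Suppose that $\delta_n(\J)\to0$ for a class $\J$ containing $J\equiv0$. By Lemma \ref{red}, $D/n\to0$, and there are kernels $K$ such that
\[
\sup_{\theta\in\Theta,\ \pi\in\J}\|K\Law(Z+u)-\p_\theta\|_{TV}\to0 .
\]
These kernels satisfy \eqref{self}, so Lemma \ref{pres} applies to them.

\begin{lemma}\label{transfer}
Let $(\theta,\ell)$ be preserved. Let $\tilde Z=Z+u$ come from a sequence of mechanisms in $\J$, and suppose that $\Law(\tilde Z)$ is contiguous to $\p_\theta$. Then
\[
\E g(\ip\ell{\tilde Z})-\E g(\ip\ell Z)\to0
\]
for every sequence of $1$-Lipschitz functions $g:\R\to[-1,1]$.
\end{lemma}

\begin{proof}
The function $z\mapsto\int\min\{1,|\ip\ell{y-z}|\}K(z,dy)$ tends to zero in $\p_\theta$-probability. By contiguity, it also does so under $\Law(\tilde Z)$. The output $\tilde Y$ of $K$ on $\tilde Z$ thus satisfies $\ip\ell{\tilde Y-\tilde Z}\to0$ in probability. It remains to note that $\tv(\tilde Y,Z)\to0$.
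\end{proof}

\begin{prop}\label{low1}
If $\delta_n(\J_k^{\rm cp})\to0$ or $\delta_n(\J_k^{\rm sure})\to0$, then $k^2D/n\to0$.
\end{prop}

\begin{proof}
Suppose that $k^2D/n\ge c$ along a subsequence, and take $\theta,\ell,S$ from Lemma \ref{pres}(a). Then $|S|\to\infty$ and $k\ge c\sqrt{|S|}$. Put $\lambda=c_1|S|^{-1/2}$, with a constant $c_1\in(0,1]$ so small that $\lambda|S|\le k/2$.

Let $J$ be independent of $W$, with Poisson jumps of size $\varepsilon\sqrt\Delta$. Its intensity is $\lambda/\Delta$ on the sampling intervals indexed by $S$ and zero elsewhere. The $u_i$, $i\in S$, are then independent Poisson variables with mean $\lambda$. For the class $\J_k^{\rm sure}$ we stop $J$ at its $k$-th jump. Since $k\to\infty$, this changes $J$ with probability tending to zero.

Let $\bar u_i=\min(u_i,2)$, so that $\p(\bar u\ne u)\le|S|\lambda^3\to0$. If $\bar u'$ is an independent copy of $\bar u$, the likelihood ratio of $\Law(Z+\bar u)$ with respect to $\p_\theta$ has second moment
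\[
\E e^{\ip{\bar u}{\bar u'}}\le(1+e^4\lambda^2)^{|S|}\le C .
\]
So $\Law(Z+u)$ is contiguous to $\p_\theta$. The variable $\ip\ell u$ has variance at most $\lambda\to0$ and mean $a=\lambda\sum_{i\in S}\ell_i\in[c,1]$. For $g(x)=\sin(x-\ip\ell\theta)$, the difference in Lemma \ref{transfer} equals $e^{-1/2}\sin a+o(1)$. This is a contradiction.
\end{proof}

\begin{prop}\label{low2}
If $\alpha\ge1$ and $\delta_n(\J_k^{\rm sure})\to0$, then $k^2D^*/n\to0$.
\end{prop}

\begin{proof}
Suppose that $k^2D^*/n\ge c$ along a subsequence, and take $\theta,\ell,S$ from Lemma \ref{pres}(b). Proposition \ref{low1} gives $|S|\ge N^{c_0}k^2$. We build a second sample with almost the correct law, and then choose between the two samples.

STEP 1: \emph{The second sample.} Let $a=\sqrt{c_0\log N}$, and let $\nu$ be the cardinality of $S'=\{i\in S:|\xi_i|>a\}$. Since $\p(|\xi_1|>a)=N^{-c_0/2+o(1)}$, we have $\nu/k^2\to\infty$ in probability. Choose uniformly at random $k$ indices in $S'$ at which $\xi_i<0$, and change the sign of $\xi_i$ there. If there are fewer than $k$ such indices, do nothing; the probability of this tends to zero. Call the result $\xi^*$, and put $Z^*=\theta+\xi^*$.

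Condition on all the $|\xi_i|$ and on the signs outside $S'$. The signs on $S'$ are exchangeable both before and after the change. The number of plus signs is binomial with parameters $(\nu,1/2)$ before the change, and a successful change increases it by $k$. Translating this binomial law by $k$ moves it by at most $Ck/\sqrt\nu$ in total variation. Hence $\tv(Z^*,Z)\to0$. On the other hand, with probability tending to one,
\begin{equation}\label{gap}
\ip\ell{Z^*-Z}\ge2ka\min_{i\in S}\ell_i\ge c\sqrt{k^2D^*/n}\ge c .
\end{equation}

STEP 2: \emph{The choice.} Let $g_{v,v'}(x)=\cos(vx+v')$. The average of $|g_{v,v'}(x)-g_{v,v'}(x')|$ over $(v,v')\in[0,1]\times[0,2\pi]$ equals
\[
\frac4\pi\int_0^1\Big|\sin\frac{v(x-x')}2\Big|\,dv\ge c\min(1,|x-x'|).
\]
By \eqref{gap}, there is a deterministic $g=g_{v,v'}$ for which $U=g(\ip\ell Z)$ and $U^*=g(\ip\ell{Z^*})$ satisfy $\E|U^*-U|\ge c$. Put $\tilde Z=Z^*$ if $U^*>U$, and $\tilde Z=Z$ otherwise.

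The vector $u=\tilde Z-Z$ has at most $k$ non-zero coordinates. It is therefore produced by a mechanism in $\J_k^{\rm sure}$, with jumps $\varepsilon\sqrt\Delta\,u_i$ at the times $t_i$. Since $\Law(\tilde Z)\le\Law(Z)+\Law(Z^*)$, the law of $\tilde Z$ is contiguous to $\p_\theta$. However,
\[
\E g(\ip\ell{\tilde Z})-\E U=\tfrac12\E|U^*-U|+\tfrac12\E(U^*-U)\ge c-o(1),
\]
which contradicts Lemma \ref{transfer}.
\end{proof}

\subsection{Proofs of Theorems \ref{teo1} and \ref{teo2}}
If $k^2D/n\to0$, then $D/n\to0$. Proposition \ref{up1} and Lemma \ref{red} give $\delta_n(\J_k^{\rm ad})\to0$. This implies $\delta_n(\J_k^{\rm cp})\to0$ by inclusion, which in turn implies $k^2D/n\to0$ by Proposition \ref{low1}. Theorem \ref{teo1} follows.

If $k^2D^*/n\to0$, then again $D/n\to0$. We obtain $\delta_n(\J_k^{\rm all})\to0$ from Lemma \ref{red}, using Proposition \ref{up1} for $\alpha<1$ and Proposition \ref{up2} for $\alpha\ge1$. This implies $\delta_n(\J_k^{\rm sure})\to0$ by inclusion. The latter implies $k^2D^*/n\to0$, by Proposition \ref{low1} for $\alpha<1$ and by Proposition \ref{low2} for $\alpha\ge1$. Theorem \ref{teo2} follows.\qed

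\appendix
\section{Proofs of the two approximation lemmas}
Let $\varphi_0=T^{-1/2}$ and $\varphi_l(t)=\sqrt{2/T}\cos(\pi lt/T)$, $l\ge1$, be the cosine basis of $L_2[0,T]$. Its discrete analogue is the orthonormal basis of $\R^n$ given by
\[
v_0(i)=n^{-1/2},\qquad v_l(i)=\sqrt{2/n}\cos\big(\pi l(i-\tfrac12)/n\big),\quad1\le l<n .
\]

\begin{proof}[Proof of Lemma \ref{red}]
Suppose that $\delta_n(\J)\to0$. Then $\delta'_n(\J)\to0$. For small $c$, the function $f(t)=c\Delta^\alpha\sin(2\pi t/\Delta)$ belongs to $\F$ and has $\theta(f)=0$. Hence $\|P_n^f-P_n^0\|_{TV}\le2\delta_n(\J)$. This forces $\|f\|_{L_2}^2/\varepsilon^2=c^2(D/n)^{2\alpha}/2$ to tend to zero.

For the converse, assume $D/n\to0$. It suffices to map $\p_{\theta(f)}$ to $P_n^f$ with uniformly small error. The linear map $\mathcal Af=\varepsilon\theta(f)$ is a contraction from $L_2[0,T]$ to $\R^n$. It satisfies $\mathcal A\varphi_0=v_0$ and
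\[
\mathcal A\varphi_l=\frac{\sin(\pi l/2n)}{\pi l/2n}\,v_l,\qquad1\le l<n .
\]
Let $\mathcal U$ be the isometry that maps $v_l$ to $\varphi_l$. Given $Z$, form the process $y$ whose coefficients $\int\varphi_l\,dy$ equal $\varepsilon\ip Z{v_l}$ for $l<n$ and are fresh $\No(0,\varepsilon^2)$ variables for $l\ge n$. This process follows \eqref{wn} with drift $\mathcal U\mathcal Af$. Writing $f_l=\int_0^Tf\varphi_l$, we have
\[
\|\mathcal U\mathcal Af-f\|_{L_2}^2\le C\sum_l\min\{1,(l/n)^4\}f_l^2\le\frac C\Delta\int_0^\Delta\sum_l16\sin^4\Big(\frac{\pi lh}{2T}\Big)f_l^2\,dh .
\]
Let $\tilde f$ be the even $2T$-periodic extension of $f|_{[0,T]}$. The last sum is the squared $L_2[0,T]$ norm of $\tilde f(\cdot+h)-2\tilde f+\tilde f(\cdot-h)$. This function is $O(\Delta^{\min(\alpha,2)})$ on $[\Delta,T-\Delta]$ and $O(\Delta^{\min(\alpha,1)})$ elsewhere. By (S2) and $D/n\to0$,
\[
\|\mathcal U\mathcal Af-f\|_{L_2}^2\le C\big(T\Delta^{2\alpha}+T\Delta^4+\Delta^3\big)=o(\varepsilon^2).
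\]
Fact \ref{shift} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{basis}]
For $\alpha=1$, take $\phi_l=v_{l-1}$. The first inequality is immediate. The second follows from
\[
\sum_{l<n}4\sin^2\Big(\frac{\pi l}{2n}\Big)\ip\theta{v_l}^2=\sum_{i<n}(\theta_{i+1}-\theta_i)^2\le M^2n\gamma^2=M^2d^3/n^2 .
\]
For $\alpha>1$, and for each $j\ge0$ with $m2^j\le n$, cut $(0,n]$ into $2^j$ equal half-open intervals. Let $\mathcal E_j$ be the space of vectors that are polynomial on each of them. These spaces are nested, and $\dim\mathcal E_j=m2^j$. Choose the basis so that its first $m2^j$ vectors span $\mathcal E_j$, for every such $j$.

By \eqref{poly}, the diagonal entries of the orthogonal projection onto $\mathcal E_j$ are at most $C2^j/n$. This gives the first inequality for $r\le n/2$, and it is trivial for $r>n/2$. By \eqref{taylor}, for $r\ge m$,
\[
\sum_{l>r}\ip\theta{\phi_l}^2\le Cn\gamma^2(n/r)^{2\alpha}=Cd^{2\alpha+1}r^{-2\alpha}.
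\]
Apply this with $r=2^jd$ and sum over $j\ge0$. We obtain
\[
\sum_{l>d}l^{1+\alpha}\ip\theta{\phi_l}^2\le Cd^{2+\alpha}\sum_{j\ge0}2^{j(1-\alpha)}\le Cd^{2+\alpha}.\qedhere
\]
\end{proof}

\end{document}
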